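# Online Egalitarian Learning in Markov Games: Tight Bounds on the Price of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player general-sum Markov games with unknown stochastic rewards, in which each player should earn her share of the egalitarian bargaining solution (EBS). For one state, Tossou et al. obtained regret $O((\ln T)^{1/3}T^{2/3})$ and left Markov games open. We determine how far this rate extends. When the state follows a known Markov chain with stationary distribution $p$, the minimax regret for fixed action sets, fixed confidence and long horizons is
$$\Theta\big(\Gamma(p)^{2/3}\,T^{2/3}\big),\qquad \Gamma(p)=\sum_s p_s\sqrt{\ln(e/p_s)}.$$
Thus $S$ equally likely states cost a factor of order $(\ln S)^{1/3}$, and this factor is necessary already in $2\times2$ games. When the players can steer the state, the worst-case factor is $S^{1/3}$, up to logarithms. When the transitions are unknown, regret can be linear in a game of diameter one.

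## 1 Introduction

Agents that meet repeatedly seldom face the same game every time. Demand, traffic and network load vary, and the rewards vary with them. We ask what this variation costs two agents who are learning to share the gains from cooperation.

Tossou, Dimitrakakis, Rzepecki and Hofmann [1] proposed the EBS [2] as the target for self-play in a repeated matrix game. It makes the smaller of the players' gains over their maximin values as large as possible. They proved regret $O((\ln T)^{1/3}T^{2/3})$ for both players and a lower bound of $\Omega(T^{2/3})$. They named Markov games as a future direction.

The difficulty with states is that the maximin values depend on punishments that cooperating players never want to use. Learning the punishments of all $S$ states leads to regret of order $S^{1/3}T^{2/3}$. We show that this is unavoidable when a player can steer the state.

Our main result concerns exogenous states, which the players cannot influence. There only a weighted average of the stage games' values matters, and the price of states falls to $\Gamma(p)^{2/3}\le(\ln eS)^{1/3}$. We prove that it falls no further, for every $p$. In particular, with $T^{1/4}$ independent uniform states, the rate $(\ln T)^{1/3}T^{2/3}$ of [1] is still achievable, and it is optimal including the logarithm.

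**Related work.** Munoz de Cote and Littman [3] compute the EBS of a stochastic game whose rewards are known. DiGiovanni and Tewari [4] use the EBS against unknown opponents in a known matrix game. Wei et al. [5] bound the regret in zero-sum stochastic games. We know of no earlier regret bound for the EBS with both states and unknown rewards. Our optimistic policy and its doubling rule follow [1, 6].

Estimating an average of game values is a nested estimation problem, and our estimator is a multilevel Monte Carlo method with the random truncation of Rhee and Glynn [7]. For an expected maximum, Giles and Goda [8] obtain cost $O(\epsilon^{-2}\ln^2(1/\epsilon))$ without a margin assumption. The same squared logarithm appears for nonsmooth integrands in [9]. Pla et al. [10] use the construction of [8] for PAC learning with exogenous contexts. Our matching bounds require a single logarithm for the value of a matrix game, which is neither convex nor concave in the entries.

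The optimal cost of adaptive nested estimation with convex scalar penalties is studied in [11], and we claim no novelty for that problem. That a value can be cheaper to estimate than a policy was shown for contextual bandits in [12]. Our main lower bound uses the method of two priors, as in [13], and accounts for information coin by coin, in the spirit of [14]. The exploration design in Theorem 2 is of Kiefer–Wolfowitz type, as in [15].

**Paper organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results with sketches, and Section 5 concludes. The appendices contain the complete proofs.

## 2 Background and Problem Statement

There are $S$ states. Player 1 has $m$ actions, player 2 has $n$, and $A=mn$. In round $t$ the players see the state $s_t$ and choose a joint action $a_t$. Both observe rewards $r_t\in[0,1]^2$, drawn afresh from an unknown distribution with mean $r(s_t,a_t)$. The next state is drawn independently from $P(\cdot\mid s_t,a_t)$.

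We consider self-play with a public random signal, so an algorithm is a randomized rule for choosing joint actions. The horizon $T$ is known. So is $P$, except in Proposition 3.

**Definition 1 (Policies and kernels).** A *policy* $\pi$ assigns a distribution over joint actions to each state. The kernel $P$ is *$\tau$-mixing*, for an integer $\tau\ge1$, if every policy induces an ergodic chain that is within total variation $1/8$ of stationarity after $\tau$ steps from any state. It is *exogenous* if in addition it does not depend on the actions. We then write $p$ for its stationary distribution.

### 2.1 Solution concepts

Let $V^i(\pi)$ be player $i$'s long-run average reward. For a mixing kernel, $V(\pi)=\sum_{s,a}d^\pi(s,a)r(s,a)$, where the stationary occupancy measures $d^\pi$ form a polytope. Restricting to stationary policies is then without loss [16, 17].

**Definition 2 (Maximin and top values).** Let $SV^i=\max_{\pi^i}\min_{\pi^{-i}}V^i(\pi^i,\pi^{-i})$, where the players randomize independently, and let $B^i=\max_\pi V^i(\pi)$.

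**Definition 3 (EBS).** The *advantage* of player $i$ is $V^i(\pi)-SV^i$. An EBS policy maximizes the smaller advantage and, subject to this, the larger one. Its value is $V_{\rm Eg}$.

### 2.2 Performance criteria

**Definition 4 (Individual rational regret [1]).**
$$\mathrm{Regret}_T=\max_{i\in\{1,2\}}\sum_{t=1}^T\big(V^i_{\rm Eg}-r^i_t\big).$$
The *minimax regret* $R^*_{T,\delta}(P)$ is the infimum of all $R$ such that some algorithm has $\Pr(\mathrm{Regret}_T>R)\le\delta$ for all reward distributions.

Throughout, $\delta\le1/64$, $\beta=\ln(1/\delta)$ and $\iota=\ln(16SAT/\delta)$. The letters $c$ and $C$ denote positive universal constants.

**Example 1 (A costly threat).** Each state $s$ has a coin $\xi\in\{-1,1\}$ with unknown mean $\theta_s$, and the following rewards.

| | Share | Punish |
|---|---|---|
| Row 1 | $(1,\ 1/2)$ | $((1+\xi)/4,\ 0)$ |
| Row 2 | $(1/2,\ 1)$ | $(1/4,\ 0)$ |

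For exogenous states, put $\Phi=\sum_sp_s\max\{\theta_s,0\}$. Then $SV=(\frac{1+\Phi}4,\frac12)$ and $V_{\rm Eg}=(\frac{5+\Phi}8,\frac{7-\Phi}8)$. The EBS uses only Share, but the correct split can be learned only by playing Punish.

## 3 Methods Description

**Generic structure.** This section treats exogenous kernels. The algorithm spends a few *estimation rounds* on the four numbers $SV^1,SV^2,B^1,B^2$. In the remaining *ordinary rounds* it plays optimistically.

### 3.1 Optimistic EBS policy

Let $N(s,a)$ and $\bar r(s,a)$ be the count and the empirical mean over ordinary rounds. Put $\hat r^i=\min\{1,\bar r^i+\sqrt{\iota/N}\}$, with $\hat r^i=1$ if $N=0$. Let $\hat V$ denote values computed from $\hat r$. Given estimates $\widehat{SV}^i,\hat B^i$ and a tolerance $\alpha$, the policy solves
$$\max_{\pi,\ g\in[0,1]}g\quad\text{subject to}\quad\hat V^i(\pi)\ge\min\{\widehat{SV}^i+g,\ \hat B^i\}-\alpha\quad(i=1,2).\tag{1}$$
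If (1) is infeasible, any policy is used.

### 3.2 Estimating the value of a matrix

Each of the four numbers has the form $\sum_sp_s\operatorname{val}(M_s)$, where the row player maximizes. For $SV^i$, the matrix $M_s$ holds player $i$'s mean rewards, with her actions as rows. For $B^i$, it lists the same $A$ entries in one column.

Fix such a matrix $M$. A *sweep* is one new sample of every entry. For mixed strategies $z=(x,y)$, write $M(z)=x^\top My$ and
$$\omega_M(z)=\max\Big\{\max_{i\in\operatorname{supp}x,\ i'}\big[(My)_{i'}-(My)_i\big],\ \max_{j\in\operatorname{supp}y,\ j'}\big[(x^\top M)_j-(x^\top M)_{j'}\big]\Big\}.$$
This is the usual error of a well-supported equilibrium. Let $\|z-z'\|=\frac12\max\{\|x-x'\|_1,\|y-y'\|_1\}\le1$.

The estimator follows an approximate saddle point through finer and finer levels of accuracy. It moves the point as little as possible, and it takes more samples before accepting a long move.

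**Algorithm 1: Value$(u,v)$**, for integers $0\le u\le v$, with $L=v-u+1$.

1. Draw $U\in\{u,\dots,v\}$ with $\Pr(U\ge\ell)=4^{u-\ell}$.
2. Average $4^u$ sweeps into $\hat M_{u,0}$, and let $z_u$ be a saddle point of this matrix.
3. For $\ell=u+1,\dots,U$, try $j=0,1,\dots$ in turn:
   - Average $2^j4^\ell$ sweeps into $\hat M_{\ell,j}$.
   - Find a point $z$ nearest to $z_{\ell-1}$ with $\omega_{\hat M_{\ell,j}}(z)\le3\cdot2^{-\ell}$.
   - If $\|z-z_{\ell-1}\|^2\le2^j/L$, set $z_\ell=z$ and $j_\ell=j$, and go to the next level.
4. For $\ell=u,\dots,U$, average $4^\ell$ further sweeps into $M'_\ell$. Return
$$Y=M'_u(z_u)+\sum_{\ell=u+1}^U4^{\ell-u}D_\ell,\qquad D_\ell=M'_\ell(z_\ell)-M'_\ell(z_{\ell-1}).$$

The set searched in step 3 is a nonempty finite union of polytopes, so a nearest point exists.

We also allow negative levels. If $v<0$, return $0$. If $u<0\le v$, then with probability $4^u$ run Value$(0,v)$ and multiply its output by $4^{-u}$, and otherwise return $0$.

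### 3.3 Sharing the samples among states

With $C_0$ and $C_1$ large universal constants, define
$$\nu=(A+2)^{3(A+2)},\qquad\Lambda=C_0\ln^3(eA)\min\{\nu,\ln(eS)\},$$
$$L_s=1+\lceil\log_4\min\{S,1/p_s\}\rceil,\qquad G=\sum_sp_s\sqrt{L_s}.$$
For an accuracy $\epsilon$, let $u_s$ be the least integer with $4^{u_s}\ge Gp_s/(\epsilon^2\sqrt{L_s})$, and let $v_s=u_s+L_s-1$. A *trial* runs $Y_s=\mathrm{Value}(u_s,v_s)$ independently in every state and returns $\sum_sp_sY_s$. If it asks for more than $32\Lambda AG^2/\epsilon^2$ samples in total, it stops and returns $0$.

**Algorithm 2.** Let $k^*=\lfloor\log_2T\rfloor$. Epoch $k\in\{0,\dots,k^*\}$ consists of the rounds $t\le T$ in $[2^k,2^{k+1})$. Let $K_k$ be the least odd integer that is at least $8(\beta+k^*-k+3)$, and set
$$\epsilon_k=(AG^2K_k/2^k)^{1/3}+C_1\iota\sqrt{\tau SA/2^k},\qquad\alpha_k=5\sqrt\Lambda\,\epsilon_k.$$

1. At the start of epoch $k<k^*$, open $K_k$ trials of accuracy $\epsilon_k$ for each of the four numbers.
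2. At the start of every epoch $k$, and whenever a count $N(s,a)$ reaches a power of two, recompute $\hat r$ and solve (1). Use the estimates of epoch $k-1$ and tolerance $\alpha_{k-1}$. In epoch $0$, use any policy.
3. In each round, if some trial needs a sample from the current state, serve one such request. Otherwise follow the current policy.
4. At the end of epoch $k<k^*$, estimate each number by the median of its trials. Unfinished trials return $0$.

## 4 Theoretical analysis

**Properties of the EBS.** The EBS value is discontinuous in the rewards [1]. Even so, four approximate numbers suffice to protect both players.

**Proposition 1.** *Suppose the four estimates have error at most $\alpha$, and $\hat V(\pi)\ge V(\pi)$ for all $\pi$. Then (1) is feasible, and every solution satisfies $\hat V^i(\pi)\ge V^i_{\rm Eg}-2\alpha$ for both players.*

The proof is in Appendix B.

**Regret analysis.** Note that $\Lambda$ is bounded by a function of $A$ alone. It is also polylogarithmic in $A$ and $S$.

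**Proposition 2.** *If $L=v-u+1\le2\ln(eS)$, the output of Value$(u,v)$ satisfies*
$$(\mathbb EY-\operatorname{val}M)^2\le\Lambda4^{-v},\qquad\operatorname{Var}Y\le\Lambda4^{-u}.$$
*It uses at most $\Lambda L4^u$ sweeps in expectation, and never more than $6L4^v$.*

*Sketch.* Every matrix has at most $\nu$ critical scales, and the saddle point needs a long move only near one of them. Hence the $L$ levels multiply the cost by $L$ but do not multiply the variance. See Appendix A.1.

**Theorem 1 (Exogenous states).** *For every exogenous $\tau$-mixing kernel, with probability at least $1-\delta$, Algorithm 2 has*
$$\mathrm{Regret}_T\le C\Lambda\Big[(A\beta)^{1/3}\,\Gamma(p)^{2/3}\,T^{2/3}+\tau\iota\sqrt{SAT}\Big].$$

**Theorem 2 (Controlled states).** *For every $\tau$-mixing kernel,*
$$R^*_{T,\delta}(P)\le C\big[(SA\iota)^{1/3}T^{2/3}+\tau\iota\sqrt{SAT}\big].$$

*Sketch.* By Proposition 1, error $\alpha$ in the four numbers costs $O(\alpha T)$. We balance this against the number of estimation rounds. See Appendices A.2 and A.3.

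**Lower bounds for the individual rational regret.**

**Theorem 3 (Exogenous states).** *Let $m,n\ge2$ and $T\ge S\beta$. For every exogenous kernel,*
$$R^*_{T,\delta}(P)\ge c\,\beta^{1/3}\max\big\{1,\ \Gamma(p)-\sqrt{\ln\beta}\big\}^{2/3}\,T^{2/3}.$$

*Sketch.* In Example 1, small regret forces the algorithm to estimate $\Phi$ from few flips. We give each coin a random sign and a magnitude on one of $L$ dyadic scales. Reweighting the scales raises the mean of $\max\{\theta,0\}$ by order $\epsilon$, yet an adaptively chosen flip reveals only $O(\epsilon^2/L)$ information on average. State $s$ can carry about $\ln(1/p_s)$ scales before $\Phi$ stops concentrating. See Appendices C.1 and C.2.

Theorems 1 and 3 together give the main result.

**Corollary 1.** *Fix $m,n\ge2$ and $\delta$. For every exogenous $\tau$-mixing kernel and every $T\ge(\tau\iota)^6S^3$,*
$$R^*_{T,\delta}(P)=\Theta\big(\Gamma(p)^{2/3}T^{2/3}\big),$$
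*with constants depending only on $A$ and $\delta$.*

The next bound shows that Theorem 2 is tight up to logarithms, even under fast mixing.

**Theorem 4 (Controlled states).** *Let $S\ge2$ be a power of two, $m\ge3$ and $n=2$. There is a $(9\log_2S)$-mixing kernel such that $R^*_{T,\delta}(P)\ge c(SA\beta)^{1/3}T^{2/3}$ for all $T\ge SA\beta$.*

For a single agent, a bounded diameter makes unknown transitions learnable [6]. This fails for the EBS.

**Proposition 3 (Unknown transitions).** *For every $T$ there are two $2\times2$ Markov games with two states, diameter one and the same deterministic rewards, such that every algorithm has $\Pr(\mathrm{Regret}_T\ge T/8)\ge1/4$ in one of them.*

These two results are proved in Appendices C.3 and C.4.

## 5 Conclusion and Future Directions

The $T^{2/3}$ rate of [1] extends to Markov games with known mixing transitions. The price of states is of order $\Gamma(p)^{2/3}$ when they are exogenous, and can be of order $S^{1/3}$ when they are controlled.

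Several questions remain. Corollary 1 is sharp for fixed action sets, and we have not determined the exact logarithmic factors when $A$ grows with $S$. The nearest point in Algorithm 1 can be found by enumerating supports, which takes time exponential in the number of actions. We also leave open the optimal regret for unknown mixing kernels.

## References

1. A. Tossou, C. Dimitrakakis, J. Rzepecki, K. Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019.
2. E. Kalai. Proportional solutions to bargaining situations: interpersonal utility comparisons. *Econometrica*, 1977.
3. E. Munoz de Cote, M. Littman. A polynomial-time Nash equilibrium algorithm for repeated stochastic games. *UAI*, 2008.
4. A. DiGiovanni, A. Tewari. Balancing adaptability and non-exploitability in repeated games. *UAI*, 2022.
5. C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Online reinforcement learning in stochastic games. *NeurIPS*, 2017.
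6. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
7. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
8. M. Giles, T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. arXiv:1708.05531.
9. B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
10. C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
11. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
12. W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
13. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
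14. J. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
15. G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*, 2024.
16. M. Puterman. *Markov Decision Processes*. Wiley, 1994.
17. A. Hoffman, R. Karp. On nonterminating stochastic games. *Management Science*, 1966.
18. K.-M. Chung, H. Lam, Z. Liu, M. Mitzenmacher. Chernoff–Hoeffding bounds for Markov chains: generalized and simplified. arXiv:1201.0559.
19. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A. Proofs of the upper bounds

The standard Facts 1–3 are stated in Appendix D. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry.

### A.1 Proof of Proposition 2

**Lemma 1 (Approximate saddle points).** *Let $M,M'$ have the same shape and $A$ entries in $[0,1]$.*

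*(a) $|M(z)-\operatorname{val}M|\le\omega_M(z)$ and $|\omega_M(z)-\omega_{M'}(z)|\le2\|M-M'\|_\infty$.*

*(b) $|M'(z')-M'(z)|\le\|z-z'\|\,\big(\omega_M(z)+\omega_M(z')+4\|M-M'\|_\infty\big)$.*

*(c) There is a set $\Sigma$ of at most $\nu$ positive numbers, depending on $M$, with the following property. For $\sigma>0$, let $b(\sigma)$ be the least element of $\Sigma$ strictly above $\sigma$, or $\infty$ if there is none. Then every $z$ is within distance $\omega_M(z)/b(\sigma)$ of some $z'$ with $\omega_M(z')\le\sigma$.*

*Proof.* (a) We have $\operatorname{val}M\le\max_i(My)_i\le M(z)+\omega_M(z)$, and symmetrically from below. The second claim follows from the definition of $\omega$.

(b) Write
$$M(z')-M(z)=(x'-x)^\top My+x'^\top M(y'-y).$$
Passing from $x$ to $x'$ removes mass only from rows in the support of $x$. So the first term is at most $\|z-z'\|\,\omega_M(z)$. Passing from $y$ to $y'$ adds mass only to columns in the support of $y'$. So the second term is at most $\|z-z'\|\,\omega_M(z')$. Exchanging $z$ and $z'$ gives the same bound on the absolute value. Replacing $M$ by $M'$ changes the difference by at most $\|M-M'\|_\infty(\|x-x'\|_1+\|y-y'\|_1)$.

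(c) For nonempty sets $I$ of rows and $J$ of columns, let $Q_{I,J}$ be the polytope of triples $(x,y,h)\in\Delta(I)\times\Delta(J)\times[0,1]$ with
$$(My)_{i'}-(My)_i\le h,\qquad(x^\top M)_j-(x^\top M)_{j'}\le h$$
for all $i\in I$, $j\in J$ and all $i',j'$. Its points satisfy $\omega_M(x,y)\le h$.

There are at most $2^{A+1}$ such polytopes. Each has dimension at most $A+2$ and at most $(A+2)^2$ inequalities, so together they have at most $\nu$ vertices. Let $\Sigma$ consist of the positive heights $h$ of these vertices.

Given $z$, let $I,J$ be its supports, and write $(z,\omega_M(z))$ as a convex combination of vertices of $Q_{I,J}$. The vertices of height above $\sigma$ carry weight $\lambda\le\omega_M(z)/b(\sigma)$. If $\lambda<1$, drop them and renormalize. This gives a point of height at most $\sigma$ and moves $z$ by at most $\lambda$. If $\lambda=1$, let $z'$ be any saddle point. ∎

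We now prove the proposition, first for $u\ge0$. Generate all the matrices $\hat M_{\ell,j}$ and $M'_\ell$ in advance, independently of $U$. This defines $z_\ell$, $j_\ell$ and $D_\ell$ up to level $v$. Put
$$W_\ell=\max\Big\{1,\ 2^\ell\|M'_\ell-M\|_\infty,\ \sup_{j\ge0}2^{\ell+j/4}\|\hat M_{\ell,j}-M\|_\infty\Big\}.$$
For $w\ge1$, Hoeffding's inequality gives
$$\Pr(W_\ell>w)\le2Ae^{-2w^2}+2A\sum_{j\ge0}e^{-2w^22^{j/2}}\le CAe^{-2w^2}.$$
Hence $\mathbb EW_\ell^6\le C\ln^3(eA)$. By Lemma 1(a),
$$\omega_M(z_\ell)\le5\cdot2^{-\ell}W_\ell.\tag{2}$$

*Bias.* The matrices $M'_\ell$ are unbiased and independent of the points $z_u,\dots,z_v$. The expectation therefore telescopes to $\mathbb EY=\mathbb EM(z_v)$. Lemma 1(a) and (2) give the bias bound.

*Lengths of the moves.* Let $\kappa_\ell=2^{-\ell}/b(2^{-\ell})<1$. Each element of $\Sigma$ contributes at most $4/3$ to $\sum_\ell\kappa_\ell^2$, by a geometric series. Thus $\sum_{\ell=u+1}^v\kappa_\ell^2\le\min\{L,4\nu/3\}$.

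If $2^j\ge W_\ell^4$, then $\|\hat M_{\ell,j}-M\|_\infty\le2^{-\ell}$. Every $z'$ with $\omega_M(z')\le2^{-\ell}$ is then admissible in step 3. By Lemma 1(c) and (2), the proposed move has length at most $10W_{\ell-1}\kappa_\ell$. It is accepted if also $2^j\ge100LW_{\ell-1}^2\kappa_\ell^2$. Therefore
$$2^{j_\ell}\le2W_\ell^4+200LW_{\ell-1}^2\kappa_\ell^2.$$
With $\bar W_\ell=\max\{W_{\ell-1},W_\ell\}$ and $\Lambda'=\ln^3(eA)\min\{\nu,L\}$, this yields
$$\sum_{\ell=u+1}^v\mathbb E\big[2^{j_\ell}\bar W_\ell^2\big]\le CL\Lambda'.\tag{3}$$

*Cost.* Set $j_u=0$. Level $\ell$ uses $2^{j_\ell+1}4^\ell$ sweeps and is reached with probability $4^{u-\ell}$. By (3), the expected total is at most $C\Lambda'L4^u$. Every move is accepted once $2^j\ge L$, so $2^{j_\ell}<2L$. The total is thus never more than $6L4^v$.

*Variance.* Lemma 1(b), (2) and the acceptance rule give
$$|D_\ell|\le19\cdot2^{-\ell}\,\bar W_\ell\sqrt{2^{j_\ell}/L}.$$
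By (3), $\sum_\ell4^\ell\,\mathbb ED_\ell^2\le C\Lambda'$. Cauchy–Schwarz with weights $2^{\ell-U}$ gives
$$\Big(\sum_{\ell=u+1}^U4^{\ell-u}D_\ell\Big)^2\le2\sum_{\ell=u+1}^v\mathbf 1\{U\ge\ell\}\,2^{U-\ell}\,16^{\ell-u}D_\ell^2.$$
Since $\mathbb E[2^{U-\ell}\mathbf 1\{U\ge\ell\}]\le2\cdot4^{u-\ell}$, the right side has mean at most $C\Lambda'4^{-u}$. Also $|M'_u(z_u)-\operatorname{val}M|\le6\cdot2^{-u}W_u$. Hence $\mathbb E(Y-\operatorname{val}M)^2\le C\Lambda'4^{-u}$.

*Negative levels.* If $v<0$, the claims hold because $\operatorname{val}M\in[0,1]$. If $u<0\le v$, the randomization preserves the mean of Value$(0,v)$. It multiplies the second moment, which is at most $C\Lambda'$, by $4^{-u}$, and the expected cost by $4^u$. Taking $C_0$ large completes the proof. ∎

### A.2 Proof of Theorem 1

Assume $T\ge SA$, since otherwise the bound exceeds $T$. Give each run of Value its own random numbers and reward samples, generated in advance, and use separate samples for the ordinary rounds. The outputs that the trials produce when allowed to finish are then independent.

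**Accuracy of the estimates.** We have $L_s\le2\ln(eS)$ and $G\le\sqrt2\,\Gamma(p)$. Also $\sum_s4^{1-L_s}\le\sum_s(p_s+1/S)=2$. The choice of $u_s$ gives
$$\sum_sp_s^24^{-u_s}\le\epsilon^2,\qquad\sum_sp_s2^{-v_s}\le\sqrt2\,\epsilon,\qquad\sum_sL_s4^{u_s}\le4G^2/\epsilon^2,$$
where the second bound follows from the first by Cauchy–Schwarz.

By Proposition 2, a trial without its sample cap has mean squared error at most $3\Lambda\epsilon^2$. It uses at most $4\Lambda AG^2/\epsilon^2$ samples in expectation. By Markov's inequality, with probability at least $3/4$ it respects the cap and has error at most $5\sqrt\Lambda\,\epsilon$.

A median in epoch $k$ therefore has error above $\alpha_k$ with probability at most $e^{-K_k/8}$. Over all epochs and all four numbers, these probabilities sum to at most $\delta/4$.

**The trials finish.** We have $4^{L_s-1}\le4S$ and $G\sqrt{L_s}\le2\ln(eS)$. So in epoch $k$,
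$$L_s4^{v_s}\le\frac{32\ln(eS)\,Sp_s}{\epsilon_k^2}\le\frac{32\,p_s2^k}{C_1^2\,\iota\tau A}.\tag{4}$$
The trials request at most $24K_kAL_s4^{v_s}$ samples from state $s$. Since $K_k\le C\iota$, this is at most $p_s2^k/4$ when $C_1$ is large.

If they request any sample from $s$, then $v_s\ge0$, and (4) gives $p_s2^k\ge C_1^2\tau\iota/32$. Fact 1 then supplies $p_s2^k/4$ visits, except with probability $e^{-\iota}$. By a union bound, all trials finish except with probability $\delta/16$.

**Number of estimation rounds.** Epoch $k$ has at most $128K_k\Lambda AG^2/\epsilon_k^2\le128\Lambda2^k\epsilon_k$ estimation rounds. Summing geometric series gives
$$\sum_{k<k^*}2^k\epsilon_k\le C\big[(AG^2\beta)^{1/3}T^{2/3}+\iota\sqrt{\tau SAT}\big].\tag{5}$$

**Regret decomposition.** By Hoeffding's inequality, except with probability $\delta/4$, we have $|\bar r^i-r^i|\le\sqrt{\iota/N}$ for all players, pairs and positive counts. Then $\hat r\ge r$ throughout.

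Fix a player and omit her index. Let $\pi_t$ and $\hat r_t$ be the policy and bounds in force in round $t$. Put $f_t(s)=\sum_a\pi_t(a\mid s)\hat r_t(s,a)$ and $pf_t=\sum_sp_sf_t(s)$. Draw $a'_t\sim\pi_t(\cdot\mid s_t)$ in every round, with $a_t=a'_t$ in ordinary rounds. Then
$$\begin{aligned}V_{\rm Eg}-r_t={}&[V_{\rm Eg}-pf_t]+[pf_t-f_t(s_t)]+[f_t(s_t)-\hat r_t(s_t,a'_t)]\\&+[\hat r_t(s_t,a'_t)-r(s_t,a_t)]+[r(s_t,a_t)-r_t].\end{aligned}\tag{6}$$

- The first term is at most $2\alpha_{k-1}$ in epoch $k\ge1$, by Proposition 1. Epoch $0$ has one round.
- By Fact 2, the second term equals $[Ph_t(s_t)-h_t(s_{t+1})]+[h_t(s_{t+1})-h_t(s_t)]$ with $\|h_t\|_\infty\le2\tau$. The first bracket is a martingale difference. The second telescopes between recomputations, of which there are at most $CSA\iota$.
- The third and fifth terms are martingale differences bounded by $1$.
- The fourth term is at most $1$ in an estimation round or when $N(s_t,a_t)=0$. Otherwise the count used in $\hat r_t$ is at least half the current count $N$, so the term is at most $2\sqrt{2\iota/N}$. Its sum over ordinary rounds is at most $SA+C\sqrt{SAT\iota}$.

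By Azuma's inequality, the three martingales of each player are at most $C\tau\sqrt{T\iota}$, except with total probability $6e^{-\iota}\le6\delta/16$. All the failure probabilities sum to less than $\delta$. Outside these events,
$$\mathrm{Regret}_T\le C\Lambda\sum_{k<k^*}2^k\epsilon_k+C\tau\iota\sqrt{SAT},$$
and (5) finishes the proof. ∎

### A.3 Proof of Theorem 2

The polytope of occupancy measures contains a strictly positive point. Let $\rho$ maximize $\sum_{s,a}\ln\rho(s,a)$ over it. First-order optimality gives $\sum_{s,a}d^\pi(s,a)/\rho(s,a)\le SA$ for every $\pi$.

Play the policy of $\rho$ for $N=\lceil(SA\iota)^{1/3}T^{2/3}+\sqrt{\tau\iota SAT}\rceil$ rounds. If $N\ge T$, the bound is trivial. The chain of state–action pairs is ergodic and mixes in $\tau+1$ steps. By Fact 1 and Hoeffding's inequality, with probability at least $1-\delta/2$, all empirical means satisfy
$$|\bar r^i(s,a)-r^i(s,a)|\le2\sqrt{\frac{\iota}{\rho(s,a)N}}+\frac{C\tau\iota}{\rho(s,a)N}.$$
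Here unvisited pairs have $\bar r=0$, and the last term exceeds $1$ for pairs too rare for Fact 1.

By Jensen's inequality, every empirical value $\bar V^i(\pi)$ has error at most
$$\alpha=2\sqrt{SA\iota/N}+C\tau\iota SA/N.$$
So do the empirical maximin and top values. Proposition 1, applied with $\hat V=\bar V+\alpha$, gives a policy with $V^i(\pi)\ge V^i_{\rm Eg}-4\alpha$.

Play this policy until round $T$. Its fluctuations are bounded like the second, third and fifth terms of (6), using the true means and the chain of $\pi$. With probability at least $1-\delta$, the regret is at most $N+4\alpha T+C\tau\sqrt{T\iota}$, which gives the claim. ∎

## Appendix B. On the egalitarian bargaining solution

*Proof of Proposition 1.* Let $g^*$ be the larger EBS advantage. It lies in $[0,1]$, because the pair of maximin policies gives both players a nonnegative advantage. We claim that
$$V^i_{\rm Eg}=\min\{SV^i+g^*,\ B^i\}\qquad(i=1,2).$$
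This is clear for a player whose advantage is $g^*$. A player with a strictly smaller advantage must receive $B^i$. Otherwise, mixing in a little of her best occupancy measure would raise the smaller advantage. This proves the claim.

At $g=g^*$, the right side of the constraint in (1) therefore lies in $[V^i_{\rm Eg}-2\alpha,\ V^i_{\rm Eg}]$. So the EBS policy with $g^*$ is feasible, and the optimum has $g\ge g^*$. The right side is nondecreasing in $g$, which proves the proposition. ∎

## Appendix C. Proofs of the lower bounds

**Lemma 2 (Small regret reveals the threat).** *Suppose that in every state, each entry of Share pays $(1,\frac12)$ or $(\frac12,1)$, and both occur. Suppose that Punish always pays at most $\frac12$ to player 1 and $0$ to player 2. Put $\Phi=4SV^1-1$ and $\hat\Phi=\frac8T\sum_tr^1_t-5$. If $\mathrm{Regret}_T\le R$, then Punish is played at most $2R$ times and $|\hat\Phi-\Phi|\le8R/T$.*

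*Proof.* We have $SV^2=\frac12$ and $\Phi\in[-1,1]$. The point $(\frac{5+\Phi}8,\frac{7-\Phi}8)$ is achievable with Share, has equal advantages, and has the largest possible sum $\frac32$. So it is $V_{\rm Eg}$.

A round of Share adds $0$ to the sum of the players' regrets, and a round of Punish adds at least $1$. This gives the first claim. It also shows that the sum is nonnegative, so player 1's regret lies in $[-R,R]$. That is the second claim. ∎

Consequently, an algorithm with $\Pr(\mathrm{Regret}_T>R)\le\delta$ may be assumed never to play Punish more than $2R$ times. Enforcing this cap changes only runs that would have failed.

### C.1 The information in one coin

Let $L\ge1$, let $\epsilon$ be a power of two, and put $\vartheta_j=2^j\epsilon$ for $0\le j<L$. Assume $\vartheta_{L-1}\le\frac12$. Define two priors on the mean $\theta$ of a $\pm1$ coin:
$$\mu_0(|\theta|=\vartheta_j)=\frac1{4L},\qquad\mu_1(|\theta|=\vartheta_j)=\frac{1+2^{-j}}{4L}.$$
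The sign is uniform, and the remaining mass is at $0$. Thus $\mu_0(0)=\frac34$, $\mu_1(0)\ge\frac12$, and
$$\mathbb E_{\mu_1}\max\{\theta,0\}-\mathbb E_{\mu_0}\max\{\theta,0\}=\epsilon/8.\tag{7}$$

**Lemma 3.** *Let $N$ be a bounded stopping time of the flips. Let $Q_0,Q_1$ be the laws of the stopped sequence under the two priors. Then*
$$\mathrm{KL}(Q_0\|Q_1)\le450\,\frac{\epsilon^2}L\,\mathbb E_{Q_0}N.$$

*Proof.* Let $\mathbb E_\circ$ refer to a fair coin, and let $X_t$ be the sum of the first $t$ flips. The likelihood ratio of a coin with mean $\pm\vartheta_j$ and random sign, relative to a fair coin, is
$$Z_j(t)=(1-\vartheta_j^2)^{t/2}\cosh(X_t\operatorname{artanh}\vartheta_j).$$
It is a martingale under $\mathbb E_\circ$. Write $Z_j=Z_j(N)$, and let $F_0,F_1$ be the likelihood ratios of $Q_0,Q_1$ relative to the fair coin. Then
$$F_1-F_0=\frac\epsilon{4L}\sum_j\frac{Z_j-1}{\vartheta_j},\qquad F_1\ge\frac12+\frac1{4L}\sum_jZ_j.$$

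Let $X^*=\max_{t\le N}|X_t|$ and $J=\{j:\vartheta_jX^*\ge1\}$. Split $\sum_j(Z_j-1)/\vartheta_j=H+H'$, where
$$H=\sum_{j\in J}\frac{Z_j}{\vartheta_j},\qquad H'=\sum_{j\notin J}\frac{Z_j-1}{\vartheta_j}-\sum_{j\in J}\frac1{\vartheta_j}.$$
Doob's inequality and Wald's identity give $\mathbb E_\circ(X^*)^2\le4\,\mathbb E_\circ N$.

*The term $H'$.* Put $w^2=(X^*)^2+N$. We use $\operatorname{artanh}\vartheta_j\le2\vartheta_j$, and $\cosh y\le1+y^2$ for $|y|\le2$. For $j\notin J$ these give
$$\max\{0,\ 1-N\vartheta_j^2\}\le Z_j\le1+4\vartheta_j^2(X^*)^2.$$
Hence $|Z_j-1|\le4\min\{1,\vartheta_j^2w^2\}$. For $j\in J$ this minimum equals $1$. Summing two geometric series,
$$|H'|\le4\sum_j\min\{1/\vartheta_j,\ \vartheta_jw^2\}\le16w.$$
Since $F_1\ge\frac12$, we get $\mathbb E_\circ[H'^2/F_1]\le2560\,\mathbb E_\circ N$.

*The term $H$.* By Cauchy–Schwarz,
$$H^2\le\Big(\sum_jZ_j\Big)\sum_{j\in J}\frac{Z_j}{\vartheta_j^2}\le4LF_1\sum_{j\in J}\frac{Z_j}{\vartheta_j^2}.$$
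We have $j\in J$ exactly when $|X_t|$ hits the integer $1/\vartheta_j$ by time $N$. At the hitting time, $Z_j(t)\le\cosh2<4$. Optional stopping gives $\mathbb E_\circ[Z_j\mathbf 1\{j\in J\}]\le4\Pr_\circ(j\in J)$. Also $\sum_{j\in J}\vartheta_j^{-2}\le\frac43(X^*)^2$. Therefore $\mathbb E_\circ[H^2/F_1]\le86L\,\mathbb E_\circ N$.

Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(Q_0\|Q_1)\le\mathbb E_\circ\frac{(F_1-F_0)^2}{F_1}\le\frac{\epsilon^2}{8L^2}(86L+2560)\,\mathbb E_\circ N.$$
Finally, $\mathbb E_{Q_0}N\ge\frac34\mathbb E_\circ N$ because $\mu_0(0)=\frac34$. ∎

### C.2 Proof of Theorem 3

Use Example 1. If there are more actions, duplicate Row 2 and Share.

**The priors.** Define
$$\ell_s=\Big\lfloor\tfrac15\log_2\big(2^{-9}\min\{S,\ 1/(\beta p_s)\}\big)\Big\rfloor,\qquad L'_s=\max\{1,\ell_s\},$$
$$G'=\sum_sp_s\sqrt{L'_s}\ge1,\qquad\eta=\frac14\Big(\frac\beta{G'T}\Big)^{1/3}\le\frac14S^{-1/3}.$$
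Call $s$ *light* if $\ell_s\ge1$. Under each of two hypotheses, draw the means $\theta_s$ independently as follows.

- In a light state, use $\mu_0$ or $\mu_1$, respectively. Take $L=L'_s$, and let $\epsilon$ be the power of two in $[\eta\sqrt{L'_s},\,2\eta\sqrt{L'_s})$.
- In any other state, use $\theta_s=0$ or $\theta_s=\eta$, respectively.

In a light state,
$$\theta_s^2\le\eta^2L'_s4^{L'_s}\le\eta^28^{L'_s}\le\eta^2\min\{S^{3/5},\ 2^{-9}/(\beta p_s)\}.\tag{8}$$
In particular $|\theta_s|\le\frac14$, so the priors are well defined.

**Separation.** By (7), the means of $\Phi$ under the two hypotheses satisfy $\mathbb E_1\Phi-\mathbb E_0\Phi\ge\eta G'/8$. By (8), the squared ranges of the independent summands of $\Phi$ add up to at most $2^{-9}\eta^2/\beta$. By Hoeffding's inequality, a deviation of $\eta/32$ in a given direction has probability at most $\delta$.

Suppose an algorithm has $\Pr(\mathrm{Regret}_T>R)\le\delta$ on all these games, with $R=\eta G'T/512$. Cap its plays of Punish at $2R$. Let $\mathbb P_0,\mathbb P_1$ be the laws of its history under the two hypotheses.

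By Lemma 2, $|\hat\Phi-\Phi|\le\eta G'/64$ except with probability $\delta$. So the test that compares $\hat\Phi$ with $\mathbb E_0\Phi+\eta G'/16$ errs with probability at most $2\delta$ under each hypothesis. Fact 3 gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\ln\frac1{8\delta}\ge\frac\beta2.\tag{9}$$

**Information.** Generate all flip sequences in advance, and let $N_s$ be the number of flips of coin $s$ that are used. Both priors are products, so the predictive law of a coin's next flip depends only on its own earlier flips. Let $k_{s,t}$ be the divergence between the two predictive laws after $t$ flips of coin $s$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\sum_s\mathbb E_0\sum_{t=0}^{N_s-1}k_{s,t}.$$

Fix $s$. Condition on the state sequence, the algorithm's randomness and the flip sequences of all other coins. These are independent of coin $s$, and given them, $N_s$ is a bounded stopping time of that coin. By the chain rule again, the conditional mean of the inner sum is the divergence between the two laws of the stopped sequence.

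For a light state, Lemma 3 thus bounds the term of $s$ by $1800\eta^2\,\mathbb E_0N_s$. For any other state, $k_{s,t}=-\frac12\ln(1-\eta^2)\le\eta^2$. Since $\sum_sN_s\le2R$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le3600\eta^2R\le8\eta^3G'T=\beta/8.$$
This contradicts (9). Hence $R^*_{T,\delta}(P)\ge2^{-11}\beta^{1/3}(G'T)^{2/3}$.

**Comparison with $\Gamma(p)$.** We have $\ln\min\{S,1/(\beta p_s)\}\le CL'_s$. Considering the two cases of the minimum gives
$$\ln(e/p_s)\le CL'_s+\ln\beta+\frac1{Sp_s}.$$
Take square roots and average under $p$. Since $\sum_s\sqrt{p_s/S}\le1\le G'$, we obtain $\Gamma(p)\le CG'+\sqrt{\ln\beta}$. Together with $G'\ge1$, this proves the theorem. ∎

### C.3 Proof of Theorem 4

The states are the binary strings of length $h=\log_2S$. Player 1 has two kinds of rows.

- There are $m-2$ copies of Row 1. Each keeps the state and has its own coin in every state.
- There are two copies of Row 2. They drop the first bit of the state and append $0$ or $1$, respectively.

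In every round, with probability $1/(4h)$, the next state is instead drawn uniformly. The kernel is $9h$-mixing because $e^{-9/4}<1/8$. There are $K=S(m-2)\ge SA/6$ coins.

If all coins are fair, then $\Phi=4SV^1-1=0$. Now give one coin mean $\eta=\frac12(K\beta/T)^{1/3}\le\frac12$. Player 1 can follow a shortest path to its state, which takes at most $h$ moves, and then play its row. She is there whenever the last $h$ transitions contained no uniform redraw, which has probability at least $3/4$. Hence $\Phi\ge3\eta/4$.

Suppose an algorithm has $\Pr(\mathrm{Regret}_T>R)\le\delta$ with $R=\eta T/32$, and cap its plays of Punish at $2R$. When all coins are fair, some coin is flipped at most $2R/K$ times in expectation. The divergence to the game in which that coin has mean $\eta$ is at most $2R\eta^2/K=\beta/128$.

By Lemma 2, comparing $\hat\Phi$ with $3\eta/8$ distinguishes these two games with error at most $\delta$ in each. Fact 3 then requires divergence at least $\ln(1/(4\delta))\ge\beta/2$, a contradiction. So $R^*_{T,\delta}(P)\ge\frac1{64}(K\beta)^{1/3}T^{2/3}$. ∎

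### C.4 Proof of Proposition 3

The states are *low* and *high*. Play starts in low, and values are computed from that state.

Share pays as in Example 1. Under Share, Row 1 keeps the state and Row 2 switches it, so the diameter is one. Under Punish, both rows pay $(0,0)$ in low and $(\frac12,0)$ in high. Punish keeps the state, except that low moves to high with probability $q$.

If $q=0$, punishing forever shows that $SV^1=0$, so $\Phi=-1$. If $q=1/(2T)$, playing Row 1 forever earns less than $\frac12$ in at most $1/q$ rounds in expectation. Then $SV^1=\frac12$, so $\Phi=1$.

The two laws of a $T$-round history are within total variation $qT=\frac12$. By Lemma 2, regret below $T/8$ makes the sign of $\hat\Phi$ identify the game. The two error probabilities of this test sum to at least $\frac12$, so one of them is at least $\frac14$. ∎

## Appendix D. Previously known results

In Facts 1 and 2, the chain is finite and ergodic, with kernel $P$ and stationary distribution $\rho$, and it mixes in $\tau$ steps. After $k\tau$ steps it is within total variation $4^{-k}$ of $\rho$.

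**Fact 1.** *If $\rho(x)N\ge C\tau\iota$, then from any start, state $x$ is visited at least $\rho(x)N/4$ times in $N$ steps, with probability at least $1-e^{-\iota}$.*

By [18, Theorem 3.1], a stationary chain makes at most $\rho(x)t/2$ visits to $x$ in $t$ steps with probability at most $C\exp(-\rho(x)t/(288\tau))$. Apply this to the last $\lceil N/2\rceil$ steps, using the earlier steps to approach stationarity.

**Fact 2.** *For $f$ with values in $[0,1]$, the function $h=\sum_{t\ge0}(P^tf-\rho f)$ satisfies $h-Ph=f-\rho f$ and $\|h\|_\infty\le\tau\sum_{k\ge0}4^{-k}\le2\tau$.*

**Fact 3 (Bretagnolle–Huber; [19, Theorem 14.2]).** *For probability measures $Q_0,Q_1$ and any event $E$,*
$$Q_0(E)+Q_1(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(Q_0\|Q_1)\big).$$
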